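# Admissible perturbations in solving nonsmooth equations: a sharp threshold and the role of the index

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the perturbations of function values and generalized Jacobians may be if a nonsmooth equation $F(x)=0$ in $R^n$ is to be solved efficiently by any method. The function is Lipschitz, semismooth and BD-regular at the solution. Its values have Euclidean relative error $\eta<1$, and the matrices from the B-differential have relative error $\theta<1$. We study the asymptotic number of evaluations per digit near the solution. For fixed $\eta>0$ and $\theta$ with $\eta^2+\theta^2<1$, its worst-case value for large $n$ and large condition number $\kappa$ is of order $\min\{\kappa^2,n\}$, up to a factor $\ln n$. If $\eta^2+\theta^2>1$, it is exponential in $n$, even for randomized methods and bounded $\kappa$. However, at a solution of nonzero Brouwer index, $O(n)$ evaluations per digit suffice for every $\eta<1$, without any matrices and with a constant depending only on $\eta$. This last method needs a Lipschitz constant and an error-bound constant, and it is economical only in evaluations. For methods using values alone, the order $n$ is optimal up to a logarithm when $\eta>0$ and $\kappa$ is unrestricted.

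**Keywords** Nonsmooth equations · Inexact generalized Newton method · Relative error · B-differential · Brouwer degree · Oracle complexity

**Mathematics Subject Classifications (2010)** 65H10 · 49M15 · 47H11 · 68Q17

## 1 Introduction

Let $F:R^n\to R^n$, $n\ge2$, be locally Lipschitz, and let $x^*$ solve

$$F(x)=0.\tag{1}$$

The generalized Newton method of Qi [14] obtains $x^{(k+1)}=x^{(k)}+s^{(k)}$ from the system $V_ks^{(k)}=-F(x^{(k)})$, where $V_k\in\partial_BF(x^{(k)})$. Suppose that only perturbed data are available:

$$g_k=F(x^{(k)})+\tilde F_k,\quad B_k=V_k+\tilde V_k,\qquad \|\tilde F_k\|\le\eta\|F(x^{(k)})\|,\quad\|\tilde V_kV_k^{-1}\|\le\theta,\tag{2}$$

with known $\eta,\theta\in[0,1)$. Which pairs $(\eta,\theta)$ are admissible?

For smooth equations and exact matrices, Dembo, Eisenstat and Steihaug [7] showed that every $\eta<1$ is admissible. Cătinaș [3] added perturbations of the matrices. For nonsmooth equations, Martínez and Qi [12] proved convergence when $\eta$ is sufficiently small. Śmietański [15] treated both perturbations in the nonsmooth case. Theorem 2 and Corollary 4 of [15] are stated without a restriction involving the condition number, but the proof needs $\eta$ below its reciprocal. The example in Section 2 shows that such a restriction cannot be dropped.

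These results concern one particular iteration. Relative errors have also been studied for first-order methods under convexity or monotonicity. Vasin et al. [17] showed that the extragradient method tolerates errors of order $\kappa^{-1/2}$, and Vasin and Gasnikov [16] gave lower bounds for convex minimization.

In this paper we consider all methods that use the data (2), under the hypotheses of [15] and without monotonicity. The *cost* of a method is the asymptotic number of evaluations needed to divide the error by $e$. Let $\kappa$ be the largest condition number in $\partial_BF(x^*)$. We prove the following.

1. If $\eta^2+\theta^2<1$, the worst-case cost is $O(\min\{\kappa^2,n\})$. For fixed $\eta>0$ and large $\kappa,n$, it is at least of order $\min\{\kappa^2,n/\ln n\}$, even with exact matrices (Theorems 3–5).
2. If $\eta^2+\theta^2>1$, the worst-case cost is exponential in $n$, although $\kappa$ stays bounded (Theorem 7).
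3. If $x^*$ has nonzero index, then for every $\eta<1$ the cost can be brought arbitrarily close to $n/\ln(1+\sqrt{1-\eta^2})$, or below it, using the values $g_k$ alone. The method is given a Lipschitz constant and an error-bound constant, but its cost does not depend on them (Theorem 9). For methods using values alone, $\eta>0$ and unrestricted $\kappa$, the order $n$ is optimal up to a logarithm (Theorem 10).

The third statement covers BD-regular local minimizers and solutions at which $F$ is locally one-to-one. Thus, above the threshold, the exponential cost occurs only at solutions of index zero.

Several ingredients are known. The step in Theorem 3 is of the Levenberg–Marquardt type studied by Hanke [9]; see also [4] for Polyak steps on semismooth problems with exact data. The center-of-gravity method and lower bounds built from maxima of linear functions are classical [13]. Choosing an evaluation point by a topological balancing argument is related to the algorithms for contractions in [5, 10]. Our weight update is the betting argument of defensive forecasting [18].

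Section 2 fixes the assumptions and the notion of cost. Sections 3 and 4 treat the two sides of the threshold. Section 5 deals with solutions of nonzero index, and Section 6 applies this to optimization.

## 2 Preliminaries

All norms are Euclidean or induced by the Euclidean norm. We write $N(x,r)$ for a closed ball, $S$ for the unit sphere of $R^n$, and $\operatorname{cond}V=\|V\|\|V^{-1}\|$. The letters $c,C$ denote positive absolute constants.

The B-differential $\partial_BF(x)$ consists of the limits of Jacobians $F'(x_i)$ with $x_i\to x$. Its convex hull is the Clarke Jacobian $\partial F(x)$. The function is BD-regular at $x$ if $\partial_BF(x)$ contains no singular matrix.

**Assumption A** The function $F$ is Lipschitz near $x^*$ and BD-regular at $x^*$, $F(x^*)=0$, and

$$\omega(r):=\sup\left\{\frac{\|F(x)-V(x-x^*)\|}{\|x-x^*\|}:\ 0<\|x-x^*\|\le r,\ V\in\partial_BF(x)\right\}\to0\quad\text{as }r\to0.$$

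The last condition is Assumption A2 of [15], and it follows from semismoothness. We put $\kappa=\max\{\operatorname{cond}V:V\in\partial_BF(x^*)\}$.

**Lemma 1** *Under Assumption A there are $r_0,L,\mu>0$ such that, on $N(x^*,r_0)$, the function $F$ is $L$-Lipschitz and BD-regular, and*

$$\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|.\tag{3}$$

*Moreover, for $v\in S$ and $0<r\le r'\le r_0$,*

$$\left\|\frac{F(x^*+rv)}{r}-\frac{F(x^*+r'v)}{r'}\right\|\le\omega(r')\ln\frac{r'}{r}.\tag{4}$$

*Proof* The B-differential is compact-valued and upper semicontinuous. Hence its elements have uniformly bounded inverses near $x^*$, and $\omega(r)\to0$ gives (3).

Put $f(t)=F(x^*+tv)$. By the mean value theorem [6, Proposition 2.6.5] and upper semicontinuity, $f'(t)\in\partial F(x^*+tv)v$ wherever $f'(t)$ exists. The bound defining $\omega$ extends to convex combinations, so $\|f'(t)-f(t)/t\|\le\omega(t)$ almost everywhere. Therefore $\|(f(t)/t)'\|\le\omega(t)/t$, and integration gives (4). □

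By (3), the Brouwer degree of $F$ on $N(x^*,r)$ with respect to $0$ is the same for all $0<r\le r_0$. It is called the *index* of $x^*$.

A *method* is any rule, possibly randomized, that chooses the next evaluation point from the data received so far. Perturbations are *admissible* if they satisfy (2). They may depend on the history. We define the *cost* $\mathcal C\in[0,\infty]$ of a run by

$$\Delta_k=\min_{i\le k}\|x^{(i)}-x^*\|,\qquad \limsup_{k\to\infty}\Delta_k^{1/k}=e^{-1/\mathcal C}.$$

A method is *locally of cost at most* $\mathcal C_0$ if $\mathcal C\le\mathcal C_0$ for all starting points in some neighborhood of $x^*$ and all admissible perturbations.

For lower bounds we use $F(x)=\Phi(x-x^*)$, where $\Phi$ is Lipschitz, positively homogeneous and BD-regular at $0$. Euler's identity gives $\omega\equiv0$, so Assumption A holds. We say that $\Phi$ *forces cost* $\mathcal C_0$ if the following holds for every method started at $0$, even one that knows $\Phi$. For every $r>0$ there are $x^*\in N(0,r)$ and admissible perturbations such that $\mathcal C\ge\mathcal C_0$ with probability one. By homogeneity, it suffices to treat one value of $r$.

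*Remark*

(i) Among evaluated points in $N(x^*,r_0)$, one with the smallest $\|g_i\|$ has the smallest error up to a constant factor, by (2) and (3).

(ii) The condition $\|\tilde V_kB_k^{-1}\|\le\theta$ used in [15] is equivalent to the matrix condition in (2) after multiplying $B_k$ by $1-\theta^2$.

*Example* Let $F(t,y)=(|t|+|y|,\gamma y)$ on $R^2$, with $0<\gamma<1$. Suppose that the matrices are exact and the second component of the value is replaced by $0$. At the points $(\pm y,y)$, $y\ne0$, the relative error is at most $\gamma/2$. The Newton step takes each of these two points to the other. Hence no fixed $\eta>0$ makes the perturbed Newton iteration locally convergent for all functions satisfying Assumption A.

## 3 Convergence for perturbations below the threshold

Assume that $\eta^2+\theta^2<1$, and fix $\bar\theta>\theta$ with $\eta^2+\bar\theta^2<1$. Put

$$\xi=\cos(\arcsin\eta+\arcsin\bar\theta)>0,\qquad m_0=\frac{1-\bar\theta}{1+\eta},\qquad m_1=\frac{1+\bar\theta}{1-\eta},$$

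$$\lambda=\frac{m_0+m_1}{2\xi},\qquad\sigma=\sqrt{1-\frac{m_0m_1}{\lambda^2}}\in(0,1),\qquad\bar\kappa=\frac{1+\bar\theta}{1-\bar\theta}\,\kappa.$$

**Lemma 2** *Let Assumption A hold, let $x\ne x^*$ be sufficiently close to $x^*$, and put $u=x-x^*$. Any admissible data $g,B$ at $x$ satisfy $\operatorname{cond}B\le\bar\kappa$ and*

$$m_0\|g\|\le\|Bu\|\le m_1\|g\|,\qquad\langle Bu,g\rangle\ge\xi\|Bu\|\|g\|,\qquad\|Bu-\lambda g\|\le\sigma\lambda\|g\|.\tag{5}$$

*Proof* The bound on $\operatorname{cond}B$ follows from $B=(I+\tilde VV^{-1})V$ and upper semicontinuity. By (2) and (3), for small $\|u\|$,

$$\|Bu-F(x)\|\le\theta\|F(x)\|+(1+\theta)\omega(\|u\|)\|u\|\le\bar\theta\|F(x)\|.$$

This and (2) give the first assertion of (5). They also show that $Bu$ and $g$ make angles at most $\arcsin\bar\theta$ and $\arcsin\eta$ with $F(x)$, which gives the second. Finally,

$$\|Bu\|^2+m_0m_1\|g\|^2\le(m_0+m_1)\|Bu\|\|g\|\le2\lambda\langle Bu,g\rangle,$$

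which is the third. □

This suggests taking the shortest step that satisfies an inexact Newton condition:

$$s^{(k)}=\operatorname{argmin}\{\|s\|:\ \|B_ks+\lambda g_k\|\le\sigma\lambda\|g_k\|\},\qquad x^{(k+1)}=x^{(k)}+s^{(k)}.\tag{6}$$

**Theorem 3** *Let Assumption A hold and $\eta^2+\theta^2<1$. Put $K=2\sigma\bar\kappa/(1-\sigma)$. If $x^{(0)}$ is sufficiently close to $x^*$, then the method (6) satisfies*

$$\|x^{(k+1)}-x^*\|\le\frac{K}{\sqrt{1+K^2}}\,\|x^{(k)}-x^*\|.$$

*In particular, it is locally of cost at most $2(1+K^2)$.*

*Proof* Omit the index $k$. The feasible set in (6) is closed and convex, and it contains $-u$ by (5). Since $s$ is the projection of $0$ onto it,

$$\|u+s\|^2\le\|u\|^2-\|s\|^2.$$

Moreover, $\|B(u+s)\|\le2\sigma\lambda\|g\|$ and $\|Bs\|\ge(1-\sigma)\lambda\|g\|$. Hence $\|u+s\|\le K\|s\|$, so $(1+K^{-2})\|u+s\|^2\le\|u\|^2$. The iterates therefore stay in the neighborhood of Lemma 2. The bound on the cost follows from $\ln(1+K^{-2})\ge1/(1+K^2)$. □

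*Remark* A direct calculation gives

$$1-\sigma^2=\xi^2\left(1-\Big(\frac{\eta+\bar\theta}{1+\eta\bar\theta}\Big)^2\right),$$

so $\sigma\le\sqrt2(\eta+\bar\theta)$. If $0<\eta\le1/2$ and $\theta\le\eta$, the choice $\bar\theta=1.1\eta$ gives cost at most $C(1+\eta^2\kappa^2)$.

**Theorem 4** *Let Assumption A hold and $\eta^2+\theta^2<1$. There is a deterministic method that is locally of cost at most $2.2n$.*

*Proof* Put $D_1=N(x^{(0)},2m_1\|B_0^{-1}\|\|g_0\|)$. By Lemma 2, this ball contains $N(x^*,\Delta_0)$ and has radius $O(\Delta_0)$. For $k\ge1$, let $x^{(k)}$ be the centroid of $D_k$, and put

$$D_{k+1}=\{z\in D_k:\langle B_k^Tg_k,z-x^{(k)}\rangle\le0\}.$$

Lemma 2 gives

$$\langle B_k^Tg_k,x^{(k)}-x^*\rangle\ge(\xi/\bar\kappa)\|B_k^Tg_k\|\|x^{(k)}-x^*\|.$$

Hence $N(x^*,\xi\Delta_k/\bar\kappa)\subset D_{k+1}$. By Grünbaum's theorem [8], a half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Thus $\Delta_k=O((1-1/e)^{k/n})$, and $1/\ln(e/(e-1))<2.2$. □

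The next theorem shows that these bounds are nearly optimal.

**Theorem 5** *Let $0<\eta<1$, let $\ell\ge3$ be an integer, and put $p=\lceil\ln(46\ell/\eta)\rceil$. If $n\ge\ell p+1$, there is a piecewise linear $\Phi$ with $\kappa\le16\sqrt\ell/\eta$ that forces cost $\ell/3$, even with exact matrices.*

*Proof* Let $m=\ell p$. We may assume $n=m+1$, because additional coordinates can be multiplied by the number $\gamma$ below and returned exactly.

Split $R^m$ into $\ell$ blocks of dimension $p$. In the unit sphere of each block choose a symmetric $1/2$-net with at most $2\cdot5^p$ points. Their union $\mathcal A$ has $M\le2\ell5^p$ elements. The norm $\psi(y)=\max_{a\in\mathcal A}\langle a,y\rangle$ satisfies $\|y\|/(2\sqrt\ell)\le\psi(y)\le\|y\|$. Define

$$\Phi(t,y)=(|t|+\psi(y),\gamma y),\qquad\gamma=\frac{\eta}{4\sqrt\ell}.$$

The elements of its B-differential have the form $\begin{pmatrix}\pm1&a^T\\0&\gamma I\end{pmatrix}$. Their norms are at most $2$, and the norms of their inverses are at most $2/\gamma$.

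Take $x^*=(0,y^*)$ with $y^*$ uniform in $\{\psi\le1\}$, and put $q=1+\eta/2$. At $x^{(k)}=(t_k,y_k)$, return an exact matrix and the value $g_k=(|t_k|+\hat\psi_k,0)$. Here $\hat\psi_k$ is the least integer power of $q$ that is at least $\psi(y_k-y^*)$. Each of the two components has error at most $\eta\psi(y_k-y^*)/2$, so the data are admissible. If $y_k=y^*$, return exact data. The method learns only $\hat\psi_k$ and a maximizing vector $a_k\in\mathcal A$.

Fix the random choices of the method. Let $R_k=\min\{1,\hat\psi_0,\dots,\hat\psi_{k-1}\}$. Let $b_k$ be a point $y_i$ at which this minimum is attained, or $0$ if $R_k=1$. Put $d_k=\psi(y_k-b_k)+R_k$. Since $\psi(b_k-y^*)\le R_k$,

$$d_k-2R_k\le\psi(y_k-y^*)\le d_k.$$

Considering separately $d_k\ge3R_k$ and $d_k<3R_k$, we obtain $d_k/\hat\psi_k\le3R_k/R_{k+1}$. Given the past, $\hat\psi_k$ is therefore determined by the integer

$$j_k=\lceil\log_qd_k\rceil-\log_q\hat\psi_k,\qquad0\le j_k\le1+\log_q(3R_k/R_{k+1}).$$

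Let $E_T$ be the event that $\psi(y_k-y^*)\le e^{-3T/\ell}$ for some $k\le T$, and take the first such $k$. Then $R_k\ge e^{-T}$. Since $\ln q\ge\eta/3$, telescoping gives

$$\sum_{i<k}j_i\le T(1+6.3/\eta).$$

For each $k$ there are at most $(e(2+6.3/\eta))^T\le(23/\eta)^T$ such sequences of nonnegative integers. Together with $a_0,\dots,a_{k-1}$, the sequence determines $y_k$. Comparing volumes,

$$P(E_T)\le(T+1)(23M/\eta)^Te^{-3Tm/\ell}\le(T+1)(5/e^2)^{pT}.$$

These probabilities are summable. Almost surely, $\Delta_T>e^{-3T/\ell}$ for all large $T$. Fubini's theorem gives a fixed $y^*$ for which this holds almost surely with respect to the choices of the method. □

Choosing $\ell$ as large as possible gives the lower bound

$$c\min\{\eta^2\kappa^2,\ n/\ln(n/\eta)\}$$

for problems with condition number at most $\kappa$, whenever this minimum exceeds an absolute constant. In high dimension, with $\theta\le\eta\le1/2$ and $\eta\kappa\ge28$, the method (6) is therefore optimal up to an absolute factor.

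## 4 Perturbations above the threshold

We hide the solution one scale at a time. Let $0<\rho\le1/2$, and let $z_0,z_1,\dots$ be independent random vectors in the unit ball of $R^{n-1}$. Put

$$c_j=\sum_{i<j}\rho^iz_i,\qquad y^*=\lim_{j\to\infty}c_j,\qquad x^*=(0,y^*).\tag{7}$$

Then $\|y^*-c_j-\rho^jz_j\|\le2\rho^{j+1}$.

The data are produced in stages $j=0,1,\dots$. When a point is submitted, the current stage either answers or ends. If it ends, the same point is passed to the next stage.

**Lemma 6** *Suppose that, for some $b>0$ and an integer $T\ge1$, every stage $j$ has the following properties.*

*(i) Its behavior depends only on $z_0,\dots,z_j$ and on the points submitted so far.*

*(ii) Its answers are admissible, and the points it answers lie at distance at least $b\rho^j$ from $x^*$.*

*(iii) Given $z_0,\dots,z_{j-1}$ and the random choices of the method, it ends before giving $T$ answers with probability at most $1/2$.*

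*Then $\Phi$ forces cost $T/(2\ln(1/\rho))$.*

*Proof* Let $X_j=0$ if stage $j$ is reached and ends before giving $T$ answers, and let $X_j=1$ otherwise. By (i), (iii) and the strong law for bounded martingale differences, almost surely

$$\liminf_{J\to\infty}\frac1J\sum_{j<J}X_j\ge\frac12.$$

Hence every point is answered, and $x^{(k)}$ is answered in a stage numbered at most $(2+o(1))k/T$. By (ii), $\Delta_k\ge b\rho^{(2+o(1))k/T}$. Fubini's theorem allows us to fix the sequence $(z_j)$. □

**Theorem 7** *Let $\eta,\theta<1$ and $\eta^2+\theta^2>1$. Put*

$$\beta=\frac{\theta}{\sqrt{1-\theta^2}},\qquad\varepsilon=\frac{\sqrt{\eta^2+\theta^2-1}}{\theta}\in(0,1).$$

*The function $\Phi(t,y)=(|t|+\beta\|y\|,y)$ on $R\times R^{n-1}$ has $\kappa\le(1+\beta)^2$ and forces cost*

$$\frac{\lfloor\frac14\exp(\varepsilon^2(n-1)/32)\rfloor}{2\ln(8/\varepsilon)}.$$

*Proof* The elements of the B-differential have the form

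$$V=\begin{pmatrix}s&\beta\nu^T\\0&I\end{pmatrix},\qquad s=\pm1,\quad\|\nu\|=1.$$

Both $V$ and $V^{-1}$ have norm at most $1+\beta$.

At $(t,y)$, let $s$ be the sign of $t$, with $s=1$ for $t=0$. Return

$$B=\operatorname{diag}((1-\theta^2)s,I).$$

The only nonzero row of $BV^{-1}-I$ is $-\theta(\theta,\sqrt{1-\theta^2}\,\nu^T)$, whose norm is $\theta$. Thus $B$ is admissible and contains no information about $y^*$.

Put $d=\|y-y^*\|$, and suppose that $|\hat d-d|\le\varepsilon d$. The value $g=(|t|+\beta\hat d,0)$ is then admissible, because

$$\frac{\|g-F(t,y)\|^2}{\|F(t,y)\|^2}\le\frac{1+\beta^2\varepsilon^2}{1+\beta^2}=\eta^2.$$

It remains to supply $\hat d$. In (7), take $\rho=\varepsilon/8$ and $z_j$ uniform on the unit sphere. In stage $j$, put $v=\rho^{-j}(y-c_j)$. The stage ends if $|\langle v,z_j\rangle|>\varepsilon\|v\|/4$. Otherwise it uses

$$\hat d=\rho^j\sqrt{1+\|v\|^2}.$$

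In the latter case, $\|v-z_j\|^2$ differs from $1+\|v\|^2$ by at most $\varepsilon(1+\|v\|^2)/4$. Consequently,

$$|d-\hat d|\le(\varepsilon/4+2\rho)\hat d=\varepsilon\hat d/2.$$

This gives $d\ge\hat d/2\ge\rho^j/2$ and $|d-\hat d|\le\varepsilon d$. So (i) and (ii) of Lemma 6 hold.

Until the stage ends, its answers do not depend on $z_j$. The submitted points therefore follow a sequence determined by $z_0,\dots,z_{j-1}$ and the random choices of the method. By the spherical cap bound [2, Lemma 2.2], each member of this sequence meets the ending condition with probability at most $2\exp(-\varepsilon^2(n-1)/32)$. A union bound gives (iii) with $T=\lfloor\frac14\exp(\varepsilon^2(n-1)/32)\rfloor$. If $T=0$, there is nothing to prove. □

*Remark* Exponential cost is also sufficient when $L/\mu$ is bounded and these constants are known. By (3), a value $g$ at $x$ places $x^*$ in $N(x,\|g\|/((1-\eta)\mu))$. A net of this ball with $(CL/((1-\eta)\mu))^n$ points contains a point whose returned value has norm at most $\|g\|/e$.

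## 5 Another approach for solutions of nonzero index

The function in Theorem 7 has a nonnegative first component, so its index is zero. We now show that this is essential. In this section the matrices $B_k$ are not used.

Let Assumption A hold, let the index of $x^*$ be nonzero, and put $\Lambda=2L/\mu$. By a *model* we mean a $\Lambda$-Lipschitz map $\varphi:S\to S$ of nonzero degree. We shall use the inequality

$$\left\|\frac{v}{\|v\|}-\frac{v'}{\|v'\|}\right\|\le\frac{2\|v-v'\|}{\|v\|}.\tag{8}$$

By Lemma 1 and (8), the maps

$$\varphi_r(v)=\frac{F(x^*+rv)}{\|F(x^*+rv)\|},\qquad0<r\le r_0,$$

are models, and they change slowly with the scale:

$$\max_S\|\varphi_r-\varphi_{r'}\|\le\frac2\mu\,\omega(r')\ln\frac{r'}r,\qquad r\le r'.\tag{9}$$

Fix $\varepsilon,h\in(0,1)$ so small that

$$\tau=\sqrt{1-\eta^2}-3\varepsilon>0,\qquad\chi=h\,\frac{(1+\eta)L}{(1-\eta)\mu}<1.$$

Put

$$M=\Big(1+\frac{4\Lambda}{\varepsilon h}\Big)^n,\qquad T=\Big\lfloor\frac{\ln M}{\ln(1+\tau)}\Big\rfloor+1.$$

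A *trial* uses a model $\varphi$ and starts from an evaluated point $\bar x$ with value $\bar g\ne0$. Its *radius* is $R=\|\bar g\|/((1-\eta)\mu)$. Define the continuous map

$$\Psi(v)=\min\Big\{1,\frac{2\|v\|}{hR}\Big\}\,\varphi\Big(\frac v{\|v\|}\Big),\qquad\Psi(0)=0.$$

Choose an $\varepsilon hR/(2\Lambda)$-net $Z$ of $N(\bar x,R)$ with at most $M$ points, and set $w_z=1/|Z|$ for $z\in Z$. The following steps are repeated at most $T$ times.

1. Choose $x\in N(\bar x,4\Lambda R)$ such that $\sum_{z\in Z}w_z\Psi(x-z)=0$, and obtain the value $g$ at $x$.
2. If $\|g\|\le\chi\|\bar g\|$, stop with success.
3. Otherwise, multiply each $w_z$ by $1+\langle\Psi(x-z),g/\|g\|\rangle$.

We call $\varphi$ *accurate at radius* $R$ if $\max_S\|\varphi-\varphi_r\|\le2\varepsilon$ for all $r\in[hR,5\Lambda R]$.

**Lemma 8** *Let $\bar x\in N(x^*,r_0)$ and $5\Lambda R\le r_0$. For every model, Step 1 can be carried out, and all evaluation points lie in $N(x^*,5\Lambda R)$. If the model is accurate at radius $R$, the trial succeeds.*

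*Proof* By (2) and (3), $x^*\in N(\bar x,R)$. This gives the assertion about the evaluation points.

Since $\|\Psi\|\le1$, the weights stay nonnegative. The equation in Step 1 shows that Step 3 preserves their sum, which is $1$. For $\|x-\bar x\|=4\Lambda R$, inequality (8) gives

$$\left\|\sum_{z\in Z}w_z\Psi(x-z)-\varphi\Big(\frac{x-\bar x}{\|x-\bar x\|}\Big)\right\|\le\frac12.$$

The weighted sum thus has the same nonzero degree as $\varphi$, and it vanishes somewhere in the ball. So Step 1 is always possible.

Now let $\varphi$ be accurate. Choose $z^*\in Z$ with $\|z^*-x^*\|\le\varepsilon hR/(2\Lambda)$. Whenever Step 2 does not stop,

$$(1+\eta)L\|x-x^*\|\ge\|g\|>\chi\|\bar g\|=(1+\eta)LhR.$$

Hence $\|x-x^*\|>hR$ and $\|x-z^*\|\ge hR/2$. By (8) and accuracy,

$$\left\|\Psi(x-z^*)-\frac{F(x)}{\|F(x)\|}\right\|\le3\varepsilon.$$

The cosine of the angle between $F(x)$ and $g$ is at least $\sqrt{1-\eta^2}$. Step 3 therefore multiplies $w_{z^*}$ by at least $1+\tau$. After $T$ unsuccessful steps we would have $w_{z^*}\ge(1+\tau)^T/M>1$, which is impossible. □

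The method does not know an accurate model. However, (9) implies that once such a model is found, it remains accurate for a long time.

**Theorem 9** *Let $\eta<1$, $0<\mu\le L$ and*

$$\mathcal C_0>\frac{n}{\ln(1+\sqrt{1-\eta^2})}.$$

*There is a deterministic method, depending only on $n,\eta,L,\mu,\mathcal C_0$ and using only the values $g_k$, with the following property. If $F$ satisfies Assumption A, the constants $L,\mu$ are valid in Lemma 1, and $x^*$ has nonzero index, then the method is locally of cost at most $\mathcal C_0$.*

*Proof* Choose $\varepsilon$ so that $n/\ln(1+\tau)<\mathcal C_0$. As $h\to0$,

$$\frac{T}{\ln(1/\chi)}\to\frac{n}{\ln(1+\tau)}.$$

Fix $h$ with $T/\ln(1/\chi)<\mathcal C_0$. By the Arzelà–Ascoli theorem, there are models $\varphi^1,\dots,\varphi^D$ such that every model is within uniform distance $\varepsilon$ of one of them.

The method evaluates at $\bar x=x^{(0)}$ and performs trials, beginning with $\varphi^1$. After a success, it replaces $(\bar x,\bar g)$ by the successful pair and keeps the model. After a failure, it keeps $(\bar x,\bar g)$ and takes the next model in cyclic order. It stops if a zero value is returned, since the solution has then been found. Each success multiplies the radius by at most $\chi$.

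Let $W\ge1$. There is $R_W>0$ such that every $R'\le R_W$ satisfies

$$5\Lambda R'\le r_0,\qquad\frac2\mu\,\omega(5\Lambda R')\Big(W+\ln\frac{5\Lambda}h\Big)\le\varepsilon.$$

Choose a listed model within $\varepsilon$ of $\varphi_{5\Lambda R'}$. By (9), it is accurate at every radius in $[e^{-W}R',R']$.

While the radius lies in this interval, at most $D-1$ trials fail. Indeed, after that many failures the accurate model has been reached, and it is then kept by Lemma 8. At most $W/\ln(1/\chi)+1$ trials with radii in the interval succeed. The interval therefore uses at most

$$T\Big(\frac W{\ln(1/\chi)}+D\Big)\tag{10}$$

evaluations.

If $x^{(0)}$ is sufficiently close to $x^*$, the initial radius is at most $R_1$. Then (10) with $W=1$ shows that the radii tend to zero. For any fixed $W$, the bound (10) consequently applies to all sufficiently late intervals. The current radius is an upper bound for $\Delta_k$, so

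$$\mathcal C\le\frac T{\ln(1/\chi)}+\frac{TD}W.$$

Letting $W\to\infty$ completes the proof. □

*Remark* Theorem 9 counts evaluations of $F$ and concerns the asymptotic rate. The list of models and the work in Step 1 are enormous. The neighborhood and the length of the initial phase depend on $F$. For general Lipschitz functions, nonzero degree does not by itself give a polynomial bound for reaching a prescribed accuracy [11].

Finally, we show that the order $n$ is nearly optimal for methods that use only values.

**Theorem 10** *Let $0<\eta<1$ and $n\ge C$. There is a piecewise linear homeomorphism $\Phi$ of $R^n$, with all matrices in $\partial\Phi(0)$ nonsingular, that forces cost $cn/\ln(n/\eta)$ on every method using only the values $g_k$. Its condition number depends on $n$ and $\eta$.*

*Proof* Put $m=n-1$ and $\varepsilon=\eta/10$.

*The function.* Take an $\varepsilon/2$-net of the unit sphere of $R^m$ with $M\le(5/\varepsilon)^m$ points. Replace each point independently by a uniform point of the cap of radius $\varepsilon/2$ around it. The resulting set $\mathcal A$ is an $\varepsilon$-net.

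Each cap has normalized measure at least $1/M$. Thus a given point lies within distance $s$ of the span of $m-1$ given other points with probability at most $Ms\sqrt m$. There are at most $M^m$ such choices. Taking $s=1/(2\sqrt mM^{m+1})$, we can fix $\mathcal A$ so that all these distances exceed $s$. Every square matrix with $m$ distinct rows from $\mathcal A$ then has an inverse of norm at most $\Gamma=2mM^{m+1}$.

Define

$$\psi(y)=\max_{a\in\mathcal A}\langle a,y\rangle,\qquad\gamma=\Big(\frac{\varepsilon^2}{3\Gamma\sqrt m}\Big)^2,\qquad\Phi(t,y)=(t+\psi(y),\gamma y).$$

This is a homeomorphism, and its Clarke Jacobians are block triangular and nonsingular. A maximizer $a$ for $\psi(u)$, $u\ne0$, satisfies $\|a-u/\|u\|\|\le\varepsilon$. Also,

$$\gamma^{1/4}\le1/M,\qquad\ln(1/\gamma)\le Cm^2\ln(1/\varepsilon).$$

*The answers.* In (7), take $\rho=\gamma^2$ and $z_j$ uniform in the unit ball. After translation and scaling, we describe a stage with $c_j=0$, $\rho^j=1$ and $z_j=z$. For a submitted point $(t,y)$, put

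$$u=y-z,\qquad d=\|u\|,\qquad\zeta=t+\psi(u),\qquad f=(\zeta,\gamma u).$$

The stage ends if $d<\sqrt\gamma$. Otherwise the point is at distance at least $\sqrt\gamma/2$ from $x^*$, and

$$\|F(t,y)-f\|\le4\gamma^2\le\varepsilon\|f\|.$$

Let $G$ consist of $0$ and the numbers $\pm\gamma^2(1+\varepsilon)^i$, $i\ge0$, that lie in $[-3/\varepsilon,3/\varepsilon]$. Write $[\cdot]$ for rounding toward zero to $G$. We have $|G|\le C\varepsilon^{-1}\ln(1/\gamma)$.

The first component of $g$ is $t+\psi(y)$ if this number has modulus at least $2/\varepsilon$. Otherwise it is $[\zeta]$. Since $\|z\|\le1$, its error is at most $2\varepsilon\|f\|$.

The remaining components are given by the first applicable rule:

- $\gamma y$, if $\|y\|\ge2/\varepsilon$;
- $0$, if $|\zeta|\ge\gamma d/\varepsilon$;
- $\gamma[d]a$, where $a$ is a maximizer for $\psi(u)$.

Their error is at most $3\varepsilon\|f\|$. Hence

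$$\|g-F(t,y)\|\le6\varepsilon\|f\|\le\eta\|F(t,y)\|.$$

We call the third case a *tie*. The stage also ends, without answering, at a tie that would use the $m$th distinct vector $a$ of this stage. Conditions (i) and (ii) of Lemma 6 hold.

*The length of a stage.* At a tie,

$$|t+\langle a,y\rangle-\langle a,z\rangle|\le3\gamma/\varepsilon^2.$$

Thus $m$ ties with distinct vectors determine $z$ to within $3\Gamma\sqrt m\,\gamma/\varepsilon^2=\sqrt\gamma$. Either way of ending the stage therefore identifies a ball of radius $\sqrt\gamma$ that contains $z$.

Fix the past and the random choices of the method. Suppose that the stage ends after fewer than $T$ answers. The ball is determined by the number of answers, the way of ending, a list of $m$ vectors from $\mathcal A$ containing the tie vectors, and the answers themselves. Given the list and the preceding answers, each answer has at most $Q=(m+1)|G|^2$ possibilities. The probability of this event is therefore at most

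$$2TM^mQ^T\gamma^{m/2}\le\tfrac12(4Q)^T\gamma^{m/4}.$$

So (iii) holds with

$$T=\Big\lfloor\frac{m\ln(1/\gamma)}{4\ln(4Q)}\Big\rfloor.$$

Since $4Q\le C\gamma^{-2}$, we have $T\ge1$ once $n$ exceeds an absolute constant. Lemma 6 gives cost at least $m/(32\ln(4Q))$. Finally, $\ln(4Q)\le C\ln(n/\eta)$. □

## 6 Application in optimization

The index condition is automatic in two common situations.

**Corollary 11** *Let Assumption A hold. The conclusion of Theorem 9 holds, with valid constants $L,\mu$ supplied to the method, in each of the following cases:*

*(a) $F=\nabla f$ and $x^*$ is a local minimizer of $f$;*

*(b) $F$ is one-to-one near $x^*$, in particular if all matrices in $\partial F(x^*)$ are nonsingular.*

*Proof* By (3), the zero $x^*$ is isolated. The gradient of a $C^1$ function has index $1$ at an isolated critical point that is a local minimizer [1]. A continuous one-to-one map has index $\pm1$. Nonsingularity of $\partial F(x^*)$ implies local invertibility [6, Theorem 7.1.1]. □

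For example, consider the penalty function

$$f_P(x)=f_0(x)+P\sum_{i=1}^m(\max\{0,f_i(x)\})^2,$$

where all $f_i$ are of class $C^2$. Its gradient is semismooth. At a local minimizer where $\nabla f_P$ is BD-regular, Corollary 11 bounds the asymptotic cost in terms of $n$ and $\eta$ alone. The bound does not depend on the penalty coefficient $P$, although the neighborhood and the initial phase may. In the same way, case (b) applies to locally invertible equation reformulations of complementarity problems and KKT systems that satisfy Assumption A.

## 7 Conclusions

For Euclidean relative errors, the circle $\eta^2+\theta^2=1$ separates two kinds of worst-case local behavior under Assumption A. Inside it, the shortest-step method (6) converges at a rate independent of the dimension. Outside it, every method needs exponentially many evaluations per digit on some equation with bounded condition number. At solutions of nonzero index this obstruction disappears, and $O(n)$ perturbed values per digit suffice asymptotically for each fixed $\eta<1$.

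We have not determined the worst-case cost on the circle itself or removed the logarithmic gaps in Theorems 5 and 10. It also remains open whether the rate in Theorem 9 can be attained with a moderate amount of arithmetic.

## References

1. Amann, H.: A note on degree theory for gradient mappings. Proc. Am. Math. Soc. **85**, 591–595 (1982)
2. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)
3. Cătinaș, E.: Inexact perturbed Newton methods and applications to a class of Krylov solvers. J. Optim. Theory Appl. **108**, 543–571 (2001)
4. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
5. Chen, X., Li, Y., Yannakakis, M.: Computing a fixed point of contraction maps in polynomial queries. In: Proceedings of the 56th ACM Symposium on Theory of Computing (2024)
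6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM J. Numer. Anal. **19**, 400–408 (1982)
8. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
9. Hanke, M.: A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. Inverse Probl. **13**, 79–95 (1997)
10. Haslebacher, S., Lill, J., Schnider, P., Weber, S.: Query-efficient fixpoints of $\ell_p$-contractions. Preprint (2025)
11. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379–416 (1989)
12. Martínez, J.M., Qi, L.: Inexact Newton methods for solving nonsmooth equations. J. Comput. Appl. Math. **60**, 127–145 (1995)
13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
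14. Qi, L.: Convergence analysis of some algorithms for solving nonsmooth equations. Math. Oper. Res. **18**, 227–244 (1993)
15. Śmietański, M.J.: A perturbed version of an inexact generalized Newton method for solving nonsmooth equations. Numer. Algorithms **63**, 89–106 (2013)
16. Vasin, A., Gasnikov, A.: Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643 (2026)
17. Vasin, A., Krivchenko, V., Kovalev, D., et al.: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)
18. Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting. In: Proceedings of the 10th International Workshop on Artificial Intelligence and Statistics (2005)
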